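# An Exactly Gaussian Pivot for Hawkes and General Point Processes, and the Information It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed intensity bootstrap (FIB) for point processes needs no model for marks or covariates, but its justification is asymptotic. We show that applying it continuously, from the end of the sample back to the beginning, makes it exact. The result is a randomized statistic which, at the true parameter, is exactly standard Gaussian for every sample span, every point process with an intensity, and every law of the marks and covariates. For stationary ergodic processes with finite, nonsingular information, it is asymptotically equivalent to the standardized score. Under moment and short memory conditions we find the least Fisher information that a scalar exact pivot must lose: that of $(\sigma^2/4+o(1))\log T$ out of $T$ units of observation time, with an explicit $\sigma^2$. A version of our statistic tuned to the covariate law attains this bound, and an untuned version loses $O(\log T)$. For single parameters we obtain intervals with at least nominal coverage in finite samples, which under smoothness conditions agree with Wald intervals to first order. Finally, in locally quadratic models with intensity affine in one parameter, the ordinary FIB score test is valid at all local parameter values if and only if the limit is mixed normal.

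## 1 Introduction

Likelihood inference for self-exciting point processes rests on the limit theory of Ogata (1978). Cavaliere, Lu, Rahbek and Stærk-Østergaard (2023), henceforth CLRS, show by simulation that the resulting confidence sets can undercover badly. They propose the fixed intensity bootstrap (FIB), which draws events from a Poisson process whose intensity is the fitted intensity path. They also point out that the FIB, unlike recursive schemes, can be used without a model for marks and covariates. Their validity result is of first order and assumes stationarity.

We ask whether a procedure that uses only the observed intensity path can remove the finite sample error altogether, and what that costs. We make four contributions.

First, we construct such a procedure, the *backward FIB*. It requires one Gaussian draw and the solution of one ordinary differential equation with jumps. At the true parameter its output $Z_0$ is exactly $\mathcal N(0,I_d)$ (Theorem 1). The process may be critical, supercritical or of long memory, and the covariates may react to past events in any way. In the stationary ergodic case, $Z_0$ is asymptotically the standardized score (Theorem 2). Under the assumptions of CLRS, the likelihood ratio statistic for a simple hypothesis therefore has an $o_p(1)$ modification that is exactly $\chi^2_d$.

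Second, we determine the cost of exactness (Theorem 4). Under moment and short memory conditions, the least information lost by a scalar pivot that is exact for all covariate laws is $(\sigma^2/4+o(1))\log T$. Here $\sigma^2$ is the part of the long-run variance of the information that is due to covariate innovations. The backward FIB attains this bound when tuned to the covariate law, and stays exact if the tuning is wrong.

Third, we give intervals for a single parameter, such as the branching ratio, when the others are unknown (Theorem 5). Their coverage is at least nominal in finite samples. In smooth, identified, short memory models they have the asymptotic length of Wald intervals.

Fourth, we show why the FIB has to be modified. For locally quadratic models that are affine in one parameter, local asymptotic mixed normality is necessary, as well as sufficient, for its local validity (Theorem 3).

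Earlier finite sample methods lack one of these properties. Monte Carlo tests (Dufour, 2006) are exact, but must simulate any endogenous covariates. Martingale inequalities (Howard et al., 2020) allow arbitrary covariates, but are conservative even in the limit. The closest recent work concerns means. Following Voráček and Orabona (2025), Martinez-Taboada and Ramdas (2026) obtain intervals for a bounded mean that are valid under martingale dependence and have Gaussian width for i.i.d. data; see also Ramdas and Martinez-Taboada (2026). Our problem differs in that we seek an exact distribution, efficiency for dependent data, and the optimal second-order loss.

Several ingredients have precedents. Replacing a statistic by its bootstrap $p$-value is the prepivoting of Beran (1987). Brannath, Posch and Bauer (2002) combine stagewise $p$-values backward in adaptive trials. Spending a fixed variance through predictable weights goes back to Fisher (1998); see also Hadad et al. (2021). Our logarithm arises in the same way as the logarithmic regret of online allocation (Lueker, 1998).

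### Structure of the paper

Section 2 sets out the model and Section 3 the algorithm. Section 4 treats validity, Section 5 the cost of exactness, and Section 6 nuisance parameters. Section 7 checks the assumptions for marked Hawkes processes, and Section 8 concludes. The Appendix gives the proofs.

### Notation

We write $\phi$ for the standard Gaussian density in any dimension, $\Phi$ for the univariate distribution function, and $\|\cdot\|_p$ for the $L^p(P)$ norm. Truncation is denoted by $[x]_r:=x\,\mathbb I(|x|\le r)$. Integrals $\int_s^t$ are over $(s,t]$. Constants $C$ do not depend on $T$.

## 2 Likelihood-based analysis of the point process

### 2.1 The model

Let $N$ be a simple counting process on $[0,T]$ with event times $t_i$. The right-continuous filtration $(\mathcal F_t)$ records the events together with all marks and covariates. The model specifies a predictable intensity $\lambda(t;\theta)>0$, $\theta\in\Theta\subset\mathbb R^d$, whose paths are integrable on $[0,T]$. It specifies nothing else.

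Let $\mathcal P(\theta)$ be the set of *all* probability measures on $\mathcal F_T$ under which $N$ has intensity $\lambda(\cdot\,;\theta)$. The data have law $P\in\mathcal P(\theta_0)$. A *pivot* is a function of the data and of an independent randomization whose law is the same under every $Q\in\mathcal P(\theta_0)$.

The log-likelihood, which is a partial likelihood when covariates are present, is
$$\ell_T(\theta)=\int_0^T\log\lambda(t;\theta)\,dN(t)-\int_0^T\lambda(t;\theta)\,dt,$$
with maximizer $\hat\theta_T$. Put $\xi=\partial_\theta\log\lambda$ and $h=\xi\xi'\lambda$, and omit the argument $\theta_0$. With $\Lambda(t)=\int_0^t\lambda\,du$ and $M=N-\Lambda$, the score is $\mathcal S_T=\int_0^T\xi\,dM$.

### 2.2 Assumptions for the asymptotic theory

None of the following is needed for finite sample validity.

**Assumption 1.** Under $P$ there is an ergodic measure-preserving flow that shifts the filtration $(\mathcal F_t)_{t\in\mathbb R}$, the increments of $N$, and the processes $\lambda(\cdot\,;\theta)$. The matrix $I:=Eh(0)$ is finite and positive definite.

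**Assumption 2.** For every $p<\infty$, $\|\lambda(0)\|_p+\|\xi(0)\|_p<\infty$ and
$$\int_0^\infty\|E(h(t)\mid\mathcal F_0)-I\|_p\,dt<\infty .$$

**Assumption 3.**

(a) $\Theta$ is compact and convex, with $\theta_0$ in its interior.

(b) $\lambda(t;\theta)$ is twice continuously differentiable in $\theta$. The supremum of $\lambda+1/\lambda+|\partial_\theta\lambda|+|\partial^2_\theta\lambda|$ over $(t,\theta)\in[0,1]\times\Theta$ has moments of all orders.

(c) $P(\lambda(0;\theta)\ne\lambda(0))>0$ for $\theta\neq\theta_0$.

## 3 The bootstrap

### 3.1 Fixed intensity bootstrap

To test the value $\theta$, the FIB draws a Poisson process $N^*$ whose intensity is the observed path $\lambda(\cdot\,;\theta)$. It then compares the score with $\int_0^T\xi(t;\theta)\{dN^*(t)-\lambda(t;\theta)dt\}$. This is inexact because the path depends on the events.

Over an infinitesimal interval, however, the intensity is known in advance and the FIB makes no error. This suggests the following heuristic. Suppose the data after time $t$ have been summarized by a standard Gaussian $Z_t$, independent of $\mathcal F_t$. Add $\varepsilon$ to $Z_t$ for each event in $(t-\delta,t]$, and replace the sum by the normal score of its FIB distribution function. If there is an event, the result is close to $Z_t+\varepsilon$. If there is none, it is
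$$Z_t-\lambda(t)\,\delta\,\frac{\Phi(Z_t)-\Phi(Z_t-\varepsilon)}{\phi(Z_t)}+o(\delta).$$
The algorithm below is the continuous-time version of this step.

### 3.2 Backward fixed intensity bootstrap

Let $\tau_t=T+1-t$. Choose predictable weights $g_t\in\mathbb R^m$ and $\zeta_t\in\mathbb R$ such that
$$|g_t|\le\sqrt{\tau_t},\qquad|\zeta_t|\le\sqrt{\tau_t}/2,\qquad\zeta\equiv0\ \text{ if } m>1. \tag{3.1}$$
Put $\varepsilon_t=g_t/\sqrt{\tau_t}$, $b_t=\zeta_t/\tau_t$, and
$$y_t(z)=\frac{\varepsilon_t+b_tz}{1+b_t},\qquad
\psi_t(z)=y_t(z)\int_0^1\exp\{x\,y_t(z)'z-\tfrac12x^2|y_t(z)|^2\}\,dx .$$

**Algorithm 1 (Backward FIB).**

(i) Draw $Z_T\sim\mathcal N(0,I_m)$ independently of the data.

(ii) Solve, path by path from $s=T$ down to $s=0$,
$$Z_s=Z_T+\int_s^T(\varepsilon_t+b_tZ_t)\,dN(t)-\int_s^T\psi_t(Z_t)\,\lambda(t;\theta)\,dt. \tag{3.2}$$

(iii) Return $Z_0=Z_0(\theta)$.

The solution is right-continuous. At an event, $Z_{t-}=(1+b_t)Z_t+\varepsilon_t$. The *default weights*, evaluated at $\theta$, are $m=d$, $\zeta=0$ and
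$$g_t=\big[\hat I_t^{-1/2}\xi(t)\big]_{\sqrt{\tau_t}},\qquad\hat I_t=\frac{I_d+\int_0^th(u)\,du}{1+t}. \tag{3.3}$$

**Remark 3.1.**

(i) No bootstrap sample is simulated, and the intensity is never recomputed on artificial data.

(ii) Some randomization is unavoidable. For a Poisson process the empty sample has positive probability, so every non-randomized statistic has an atom. $\square$

## 4 Validity of bootstrap inference

### 4.1 Exactness of the backward FIB

**Theorem 1.** *Let $T>0$ and $Q\in\mathcal P(\theta)$, and let the weights satisfy (3.1). Then (3.2) has a unique solution. Under $Q$, for every stopping time $s\le T$, $Z_s$ is $\mathcal N(0,I_m)$ and independent of $\mathcal F_s$. In particular, $Z_0(\theta)\sim\mathcal N(0,I_m)$.*

Hence $\{\theta:|Z_0(\theta)|^2\le\chi^2_{m,1-\alpha}\}$ has coverage exactly $1-\alpha$, for all $T$, all $\theta$ and all covariate laws.

### 4.2 Efficiency of the backward FIB

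**Theorem 2.** *Under Assumption 1, the default weights give, as $T\to\infty$,*
$$Z_0(\theta_0)=(TI)^{-1/2}\mathcal S_T+o_p(1).$$

Under the assumptions of CLRS, the likelihood ratio statistic satisfies $LR_T(\theta_0)=\mathcal S_T'(TI)^{-1}\mathcal S_T+o_p(1)$. Then
$$|Z_0(\theta_0)|^2\sim\chi^2_d\ \text{ for every }T,\qquad |Z_0(\theta_0)|^2=LR_T(\theta_0)+o_p(1).$$
The second relation persists under contiguous alternatives, so the two tests have the same limiting local power.

### 4.3 Validity of the ordinary FIB

Let $d=1$ and $\lambda(t;\theta)=\lambda(t)\{1+(\theta-\theta_0)\xi(t)\}$, as when $\theta$ is the branching ratio of a Hawkes process. Let $P_\theta$ be probability measures with density $\exp\{\ell_T(\theta)-\ell_T(\theta_0)\}$ with respect to $P$ on $\mathcal F_T$. Let $p_T(\theta)$ be the one-sided FIB $p$-value of the score at $\theta$. Stationarity is not assumed here.

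**Theorem 3.** *In this model, suppose that for some $\delta_T\to0$ we have $\delta_T\sup_{t\le T}|\xi(t)|\to_p0$ and*
$$\Big(\delta_T\mathcal S_T,\ \delta_T^2\int_0^Th\,dt\Big)\to_d(S,V),$$
*where $V>0$ a.s. and $Ee^{uS-u^2V/2}=1$ for all $u\in\mathbb R$. The following are equivalent.*

*(i) For every $u\in\mathbb R$, $p_T(\theta_0+u\delta_T)$ is asymptotically uniform under $P_{\theta_0+u\delta_T}$.*

*(ii) Given $V$, $S$ is $\mathcal N(0,V)$.*

Condition (ii) is local asymptotic mixed normality (Jeganathan, 1982), and its sufficiency is classical. The content of the theorem is its necessity.

For example, take $\lambda=1+\theta x_t$ and $\theta_0=0$, with $x_t=1$ up to time $T/2$ and $x_t=\mathbb I(N(T/2)\le T/2)$ afterwards. Then $S>0$ on $\{V=1/2\}$, so the FIB fails. The backward FIB remains exact.

## 5 The cost of exactness

Let Assumptions 1 and 2 hold, and fix a direction $q$ with $q'Iq=1$. Put
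$$g^\circ=q'\xi,\qquad H=(g^\circ)^2\lambda,\qquad S^\circ_t=\int_0^tg^\circ\,dM .$$
The Fisher information in direction $q$ is $E(S_T^\circ)^2=T$. The information that a scalar pivot $Y$ of finite variance retains, in the sense of Godambe (1960), is $\operatorname{Cov}(Y,S^\circ_T)^2/\operatorname{Var}Y$. Its *loss*, measured in units of observation time, is therefore
$$\mathcal L_T(Y):=\min_{c_0,c_1}E(S^\circ_T-c_0-c_1Y)^2 .$$

Following Gordin (1969), define
$$A_t=\int_0^\infty E(H_{t+u}-1\mid\mathcal F_t)\,du,\qquad B_t=\int_0^t(H_u-1)\,du+A_t-A_0. \tag{5.1}$$
Then $B$ is a martingale with stationary increments and moments of all orders. Its increments are the revisions in the forecast of total information. Take its Kunita–Watanabe decomposition
$$B_t=\int_0^t\eta\,dM+B_t^\perp,\qquad\langle B^\perp,M\rangle=0,$$
with $\eta$ predictable and stationary. The first term is the revision caused by the timing of events. The second is caused by marks and covariates. Set
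$$\sigma^2=E(B_1^\perp)^2,\qquad
\kappa=-E\big[\lambda\{\tfrac12g^\circ\eta+\tfrac16(g^\circ)^3\}\big],\qquad
\zeta^\circ=\tfrac12\eta+2\kappa g^\circ .$$

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(i) Every family $(Y_T)$ of scalar pivots with finite variance satisfies*
$$\liminf_{T\to\infty}\mathcal L_T(Y_T)/\log T\ge\sigma^2/4 .$$

*(ii) Algorithm 1 with $g_t=[g_t^\circ]_{\sqrt{\tau_t}}$ and $\zeta_t=[\zeta_t^\circ]_{\sqrt{\tau_t}/2}$ gives*
$$\mathcal L_T(Z_0)/\log T\to\sigma^2/4 .$$

*(iii) Algorithm 1 with $g_t=[q'\xi(t)/(q'\hat I_tq)^{1/2}]_{\sqrt{\tau_t}}$ and $\zeta=0$ gives $\mathcal L_T(Z_0)=O(\log T)$.*

**Remark 5.1.**

(i) The lower bound covers pivots designed with full knowledge of $P$. Its proof uses exactness only under laws $Q$ with $1/2\le dQ/dP\le3/2$.

(ii) The weights in part (ii) depend on $P$, but by Theorem 1 the pivot is exact throughout $\mathcal P(\theta_0)$. The weights in part (iii) are computed from the data, and do not depend on the scale of $q$.

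(iii) The skewness of the score and the feedback from events to the intensity do not enter the constant, because $\zeta$ cancels both. If the filtration is generated by $N$ alone, martingale representation gives $\sigma=0$.

(iv) For the weights in parts (ii) and (iii), Lemma C.2 shows that redrawing $Z_T$ changes $Z_0$ by $O_p(T^{-1/2})$. $\square$

## 6 Confidence intervals with nuisance parameters

To obtain an interval for $c'\theta$, $c\neq0$, we project an exact pivot over a preliminary confidence set, as in Berger and Boos (1994). That set comes from the mixture likelihood ratio of Robbins (1970). Let $\Theta$ be compact with nonempty interior, let $\pi$ be the uniform distribution on it, and let $T>1/\alpha$.

**Algorithm 2.**

(i) From the data on $[0,\sqrt T]$ compute $\tilde\theta=\hat\theta_{\sqrt T}$, the matrix $\tilde I=\hat I_{\sqrt T}$ evaluated at $\tilde\theta$, and $\tilde q=\tilde I^{-1}c/(c'\tilde I^{-1}c)^{1/2}$.

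(ii) Run Algorithm 1 with $g_t=[\tilde q'\xi(t;\tilde\theta)]_{\sqrt{\tau_t}}\,\mathbb I(t>\sqrt T)$ and $\zeta=0$, using the same $Z_T$ for every $\theta$.

(iii) Let $\Theta_T=\{\theta:\ Te^{\ell_T(\theta)}\ge\int e^{\ell_T}d\pi\}$. Return the smallest closed interval $CI_T$ containing
$$\big\{c'\theta:\ \theta\in\Theta_T,\ |Z_0(\theta)|\le\Phi^{-1}\big(1-\tfrac12(\alpha-1/T)\big)\big\}.$$

**Theorem 5.** *For every $\theta\in\Theta$ and $Q\in\mathcal P(\theta)$, $Q(c'\theta\in CI_T)\ge1-\alpha$. Under Assumptions 1–3, the endpoints of $CI_T$ are*
$$c'\hat\theta_T\pm\Phi^{-1}(1-\alpha/2)\,(c'I^{-1}c/T)^{1/2}+o_p(T^{-1/2}).$$

## 7 Marked Hawkes processes

Consider the intensity
$$\lambda(t;\theta)=\mu+a\sum_{t_i<t}x_i\,\beta e^{-\beta(t-t_i)},\qquad\theta=(\mu,a,\beta)'\in(0,\infty)^3,$$
with observed marks $x_i\ge0$. As in CLRS, the history before time $0$ is taken as given. The finite sample results hold for any $a$ and any mark dynamics under which the process does not explode on $[0,T]$.

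**Proposition 1.** *Suppose that under $P$ the marks are bounded with mean one, each drawn from a fixed law independently of the past, and that $a_0<1$. Let $\Theta\subset(0,\infty)^3$ satisfy Assumption 3(a). Then the stationary process satisfies Assumptions 1–3. If the marks are not constant and $q$ is the coordinate direction of $\mu$ or of $a$, then $\sigma>0$.*

## 8 Conclusions

The observed intensity path is enough for exact inference on a point process. In the stationary ergodic case exactness is free to first order. With short memory and all moments, the least loss for a scalar pivot is $(\sigma^2/4+o(1))\log T$.

Exactness presupposes a correctly specified intensity and refers to the exact solution of (3.2). We make no efficiency claim for non-ergodic processes, and we report no simulations. The sharp constant for vector pivots remains open, as does the best constant attainable without knowledge of the covariate law.

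## Appendix

We use the Burkholder–Davis–Gundy (BDG) inequality and the Kunita–Watanabe decomposition (Protter, 2005), together with Lenglart's inequality and Le Cam's lemmas (Jacod and Shiryaev, 2003). Integrals with respect to $M$ are pathwise Stieltjes integrals. Martingale inequalities are applied only to predictable integrands.

## A Proofs for the backward FIB

### A.1 Proof of Theorem 1

Write $\lambda=\lambda(\cdot\,;\theta)$. By (3.1), $|\varepsilon_t|\le1$ and $|b_t|\le1/2$. Hence $\psi_t$ is smooth in $z$, with derivatives that are locally bounded uniformly in $t$. Also
$$z'\psi_t(z)\ge\min\{0,\,e^{y_t(z)'z}-1\}\ge-1 .$$
Between events, therefore, $|Z_s|^2\le|Z_t|^2+2\int_s^t\lambda\,du$ for $s<t$. There are finitely many events, so (3.2) has a unique solution on all of $[0,T]$.

Now fix a stopping time $s\le T$, and run the same equation forward from $z$:
$$\bar Z_t=z-\int_s^ty_u(\bar Z_{u-})\,dN(u)+\int_s^t\psi_u(\bar Z_u)\lambda(u)\,du .$$
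This solution is adapted, but it may explode. Let $O$ be the set of $z$ for which it exists on $[s,T]$. For fixed data, the map $Z_T\mapsto Z_s$ is a $C^1$ diffeomorphism from $\mathbb R^m$ onto $O$, with inverse $z\mapsto\bar Z_T(z)$. So, given $\mathcal F_T$, the variable $Z_s$ has density $\phi(z)L_T(z)\mathbb I(z\in O)$, where
$$L_t(z)=\phi(\bar Z_t(z))\det\nabla\bar Z_t(z)/\phi(z).$$

Put $\varrho_t(z)=\phi(z-y_t(z))/\{(1+b_t)\phi(z)\}$. Then
$$\operatorname{div}(\phi\psi_t)=\phi\,(1-\varrho_t). \tag{A.1}$$
For $m=1$ this follows from $\phi\psi_t=\Phi(z)-\Phi(z-y_t(z))$. For $b=0$ it follows from $\phi\psi_t=\varepsilon_t\int_0^1\phi(z-x\varepsilon_t)\,dx$.

By Liouville's formula and (A.1), $d\log L_t=\{1-\varrho_t(\bar Z_t)\}\lambda\,dt$ between events. At an event, $L$ is multiplied by $\varrho_t(\bar Z_{t-})$. Thus, before explosion,
$$dL_t=L_{t-}\{\varrho_t(\bar Z_{t-})-1\}\,dM(t),\qquad L_s=1 .$$
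Stopped when $|\bar Z|$ first reaches $n$, the process $L$ is a nonnegative local martingale. Letting $n\to\infty$, Fatou's lemma gives $E_Q\{L_T(z)\mathbb I(z\in O)\mid\mathcal F_s\}\le1$.

Hence, for $F\in\mathcal F_s$, the measure $Q(F,\,Z_s\in dz)$ has a density that is at most $Q(F)\phi(z)$. Both functions integrate to $Q(F)$, so they are equal almost everywhere. $\blacksquare$

### A.2 Proof of Theorem 2

**Lemma A.1.** *Let Assumption 1 hold, and let $g^\circ$ be predictable and stationary with $E(g^\circ g^{\circ\prime}\lambda)=I_m$. If $\zeta=0$, (3.1) holds and $T^{-1}\int_0^T|g-g^\circ|^2\lambda\,dt\to_p0$, then $Z_0=T^{-1/2}\int_0^Tg^\circ dM+o_p(1)$.*

*Proof.* The ergodic theorem and the hypothesis give, for each $\delta'>0$,
$$\sup_{t\le T}\frac1T\Big|\int_0^t(gg'\lambda-I_m)\,du\Big|\to_p0,\qquad
\frac1T\int_0^T|g|^2\,\mathbb I(|g|>\delta'\sqrt T)\,\lambda\,du\to_p0. \tag{A.2}$$
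Write $\psi_t(z)=\varepsilon_t+\frac12\varepsilon_t\varepsilon_t'z+\rho_t(z)$, where $|\rho_t(z)|\le C|\varepsilon_t|^3e^{2|z|}$. Let the matrix $w$ solve $\dot w=-\frac12w\varepsilon\varepsilon'\lambda$ with $w_0=I_m$. Its operator norm is at most one. Fix $\delta\in(0,1)$ and $s=(1-\delta)T$. The product rule gives
$$Z_0=w_sZ_s+\int_0^sw\varepsilon\,dM-\int_0^sw\rho(Z)\lambda\,dt. \tag{A.3}$$

Let $W_t=w_t(\tau_0/\tau_t)^{1/2}$. It is bounded on $[0,s]$ and solves $dW=W\,dX$, where
$$X_t=-\tfrac12\int_0^t(gg'\lambda-I_m)\tau^{-1}du .$$
By (A.2), $\sup_{t\le s}|X_t|\to_p0$, and $X$ and $W$ have total variation $O_p(1)$ on $[0,s]$. Therefore $W_t-I_m=W_tX_t-\int_0^t(dW)X\to_p0$ uniformly on $[0,s]$.

Since $w\varepsilon=\tau_0^{-1/2}Wg$, Lenglart's inequality shows that the middle term of (A.3) is $T^{-1/2}\int_0^sg^\circ dM+o_p(1)$.

By (A.2) and $|\varepsilon|\le1$, we have $\int_0^s|\varepsilon|^3\lambda\,dt\to_p0$. Stop this integral when it reaches $\delta'$. By Theorem 1, the last term of (A.3), stopped at the same time, has mean norm at most $C\delta'$. As $\delta'$ is arbitrary, that term is $o_p(1)$.

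Finally, $w_sZ_s=\sqrt\delta\,Z_s+o_p(1)$ with $Z_s$ standard Gaussian, and $T^{-1/2}\int_s^Tg^\circ dM$ has second moment $m\delta$. Let $\delta\to0$. $\blacksquare$

For Theorem 2, take $g^\circ=I^{-1/2}\xi$. Since $\hat I_t\to I$ a.s., we have
$$T^{-1}\int_0^T|(\hat I_t^{-1/2}-I^{-1/2})\xi|^2\lambda\,dt\to0\quad\text{a.s.}$$
Moreover $\sup_t|\hat I_t^{-1/2}|<\infty$ a.s., and $T^{-1}\int_0^TE\{|\xi|^2\lambda\,\mathbb I(n|\xi|>\sqrt{\tau_t})\}\,dt\to0$ for each $n$. So the truncation is negligible and Lemma A.1 applies. $\blacksquare$

## B Proof of Theorem 3

Write $(S_T,V_T)$ for the pair that converges to $(S,V)$. By Lenglart's inequality, $\delta_T^2\int_0^T\xi^2dN=V_T+o_p(1)$. Taylor expansion then shows that, at $\theta_0+u\delta_T$, the log-likelihood ratio is $uS_T-u^2V_T/2+o_p(1)$ and $\delta_T$ times the score is $S_T-uV_T+o_p(1)$.

Given the data, $\delta_T$ times the FIB score is a centred compound Poisson variable with variance $V_T(1+o_p(1))$ and uniformly vanishing jumps. It is therefore asymptotically Gaussian, and
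$$p_T(\theta_0+u\delta_T)=1-\Phi\big((S_T-uV_T)/\sqrt{V_T}\big)+o_p(1).$$

Put $U=S/\sqrt V$ and $W=\sqrt V$, so that $e^{uS-u^2V/2}=\phi(U-uW)/\phi(U)$. By Le Cam's third lemma, (i) says that for every $u$ the variable $U-uW$ is $\mathcal N(0,1)$ under the law tilted by this density. This is immediate under (ii).

Conversely, assume (i), and let $\nu(dx,dw)=P(U\in dx,W\in dw)/\phi(x)$. Then $U\sim\mathcal N(0,1)$, and
$$\int F(x-uw)\,\nu(dx,dw)=\int F(x)\,dx\qquad\text{for all }u\in\mathbb R,\ F\in L^1(\mathbb R). \tag{B.1}$$

Take $\hat f\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\hat\chi\in C_c^\infty(\mathbb R)$. Put $f(x)=\int e^{i\omega x}\hat f(\omega)\,d\omega$, and define $\chi$ likewise. A change of variables gives
$$f(x)\chi(w)=\int F_u(x-uw)\,du,\qquad F_u(x)=\int e^{i\omega x}\hat f(\omega)\hat\chi(-u\omega)|\omega|\,d\omega .$$
The functions $F_u$ vanish for large $|u|$, are bounded in $L^1$, and integrate to zero. By Fubini's theorem and (B.1),
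$$0=\int f\chi\,d\nu=\int f(x)\,E\{\chi(W)\mid U=x\}\,dx .$$
So the bounded function $x\mapsto E\{\chi(W)\mid U=x\}$ has Fourier transform supported at the origin, and is therefore constant almost everywhere. The functions $\chi$ are dense in $C_0(\mathbb R)$. Hence $U$ and $W$ are independent, which is (ii). $\blacksquare$

## C Auxiliary results

In Sections C and D we take $m=1$. For random variables, $O(x)$ means that the $L^p$ norm is at most $C_px$ for every $p<\infty$, uniformly in $T$ and in the time arguments.

In C.1 and C.2 we assume (3.1) and, for every $p$ and $0\le s\le t\le T$,
$$\lambda(t)=O(1),\qquad E\{\lambda(t)(|g_t|^p+|\zeta_t|^p)\}\le C_p,\qquad\int_s^t(g^2\lambda-1)\,du=O(\sqrt{\tau_s}). \tag{C.1}$$
By the Cauchy–Schwarz inequality, $\lambda$ times any polynomial in $|g|$ and $|\zeta|$ is then $O(1)$.

### C.1 Moment bounds

A *block of size $v$* is an interval $(s,t]\subset(0,T]$ with $\tau_t=v$ and $\tau_s\le2v$. Any interval $(u,T]$ is a union of blocks of sizes $1,2,4,\dots$, and any interval $(0,u]$ is a union of blocks of sizes $\tau_u,2\tau_u,4\tau_u,\dots$.

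Call a process $F$ *tame* on a block if $E\int_s^t|F|^p\,d(N+\Lambda)\le C_pv$ for all $p$. Products of tame processes are tame. The weights $g$ and $\zeta$ are tame, and so is every predictable $F$ with $F_u=O(1)$. The process $Z$ is also tame, by Theorem 1 applied at fixed times and at the stopping times $t_i\wedge T$.

**Lemma C.1.** *If $F$ is tame, then $\int_s^t|F|\,d(N+\Lambda)=O(v)$. If $F$ is also predictable, then $\int_s^uF\,dM=O(\sqrt v)$ for $u\in(s,t]$. Each $L^p$ bound uses only finitely many moments of $F$.*

*Proof.* Let $G=(N+\Lambda)(s,t]$. We have $\Lambda(s,t]=O(v)$, and BDG gives $\|M(s,t]\|_{2p}\le C\|N(s,t]\|_p^{1/2}$. Induction over powers of two shows that $G=O(v)$. By Hölder's inequality,
$$E\Big(\int_s^t|F|\,d(N+\Lambda)\Big)^p\le\Big(E\int_s^t|F|^{2p}\,d(N+\Lambda)\Big)^{1/2}\big(EG^{2p-1}\big)^{1/2}\le Cv^p .$$
The second claim follows from BDG and the first claim applied to $F^2$. $\blacksquare$

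### C.2 Second-order expansion of the pivot

Define $S_t=\int_0^tg\,dM$ and $k=\lambda(g\zeta+g^3/6)$, and put
$$X_t=\int_0^t\frac{\zeta\,dM-\frac12(g^2\lambda-1)\,du}{\tau_u},\qquad
J_t=\int_0^t\frac{k_u}{\tau_u^2}\,du,\qquad
\Gamma_t=X_t-2\int_0^tJ\,dS .$$

**Lemma C.2.** *Under (3.1) and (C.1), $\Gamma_t=O(\tau_t^{-1/2})$ and*
$$\sqrt{\tau_0}\,Z_0=S_T+\int_0^T\Gamma_{t-}\,dS_t+O(1).$$

*Proof. Step 1: the equation.* We have $\psi(z)=\int_0^ye^{zx-x^2/2}dx$, with $|y|\le2+|z|/\sqrt\tau$. The Taylor polynomial of degree three in $y$ is $y+zy^2/2+(z^2-1)y^3/6$. Up to terms of order $\tau^{-2}$,
$$y=\varepsilon+bz-\varepsilon b,\qquad y^2=\varepsilon^2+2\varepsilon bz,\qquad y^3=\varepsilon^3 .$$
Hence
$$\psi(z)=\varepsilon+bz+\tfrac12\varepsilon^2z+(z^2-1)(\varepsilon b+\varepsilon^3/6)+r(z),$$
where $|r(z)|\le\tau^{-2}\,\Pi(|g|,|\zeta|,|z|)\exp(2|z|+z^2/\sqrt\tau)$ for a fixed polynomial $\Pi$. By Theorem 1, for each $p$ there is $v_p$ such that
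$$\|\lambda(u)r_u(Z_u)\|_{2p}\le C\tau_u^{-2}\qquad\text{when }\tau_u\ge v_p. \tag{C.2}$$
With $R_u=\sqrt{\tau_u}\,Z_u$, equation (3.2) becomes
$$-dR_u=dS_u+R_u\,dX_u-f_u\,du,\qquad f=(Z^2-1)k/\tau+\sqrt\tau\,\lambda\,r(Z). \tag{C.3}$$
Put $\bar S_u=S_T-S_u$ and $D=R-\bar S$, so that $-dD=R\,dX-f\,du$. By Theorem 1 and Lemma C.1, each of $R_u$, $\bar S_u$ and $D_u$ is $O(\sqrt{\tau_u})$.

*Step 2: one block.* On a block $(s,t]$ of size $v$, let
$$X^{(1)}_u=X_u-X_s,\qquad X^{(2)}_u=\int_s^uX^{(1)}_-\,dX=\frac12\Big\{(X_u^{(1)})^2-\int_s^u\frac{\zeta^2}{\tau^2}\,dN\Big\}.$$
Lemma C.1, together with (C.1) and an integration by parts for the drift of $X$, gives $X^{(1)}_u=O(v^{-1/2})$ and $X^{(2)}_u=O(v^{-1})$. We claim that
$$D_s-D_t=\int_s^t\bar S\,dX-\int_s^t(Z^2-1)\frac k\tau\,du+D_tX_t^{(1)}+O(v^{-1/2}). \tag{C.4}$$
The three explicit terms on the right are $O(1)$. For the first of them, use
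$$\int_s^t\bar S\,dX=\bar S_tX_t^{(1)}+\int_s^tX^{(1)}_-\,dS .$$

Fix $p$. If $v<v_p$, the left side of (C.4) is also bounded in $L^p$, and there is nothing to prove. Let $v\ge v_p$. Then $\|f_u\|_{2p}\le C/v$, and by (C.2) the term involving $r$ contributes at most $Cv^{-1/2}$ to $\int_s^t f\,du$ in $L^p$.

Since $R=\bar S+D$, it remains to treat $\int_s^tD\,dX$. Two integrations by parts, using (C.3), give
$$\int_s^tD\,dX=D_tX^{(1)}_t-\int_s^tX^{(1)}f\,du+\int_s^tR\,dX^{(2)},$$
$$\int_s^tR\,dX^{(2)}=R_tX^{(2)}_t+\int_s^tX_-^{(2)}\,(dS+R\,dX-f\,du).$$
Every term other than $D_tX_t^{(1)}$ is at most $Cv^{-1/2}$ in $L^p$. For $R_tX^{(2)}_t$ and for the integrals in $du$, this follows from the inequalities of Hölder and Minkowski. For $\int X^{(2)}_-dS$ it follows from the second claim of Lemma C.1. For $\int X_-^{(2)}R\,\zeta\tau^{-1}dN$ it follows from the first claim, because $vX_-^{(2)}Z\zeta$ is tame. This proves (C.4).

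*Step 3: summation.* By (C.4), $D_s-D_t=O(1)$ on every block. Since $D_T=Z_T$, we get $D_u=O(\log2\tau_u)$. Consequently $D_tX_t^{(1)}=O(v^{-1/2}\log2v)$, which is summable over $v=1,2,4,\dots$.

Next, $R^2-\bar S^2=D(R+\bar S)=O(\sqrt\tau\log2\tau)$, and
$$\bar S_u^2=2\int_u^T(S_{t-}-S_u)\,dS_t+\int_u^Tg^2dN,\qquad\int_u^Tg^2dN=\tau_u+O(\sqrt{\tau_u}).$$
Therefore
$$(Z_u^2-1)\frac{k_u}{\tau_u}=\frac{2k_u}{\tau_u^2}\int_u^T(S_{t-}-S_u)\,dS_t+O(\tau_u^{-3/2}\log2\tau_u),$$
and the remainder integrates to $O(1)$.

Now sum (C.4) over the blocks. We have $\int_0^T\bar S\,dX=\int_0^TX_-\,dS$ and
$$\int_0^tk_u\tau_u^{-2}(S_t-S_u)\,du=\int_0^tJ\,dS .$$
The expansion follows by Fubini's theorem, applied path by path.

Finally, $J_u=O(1/\tau_u)$, so $\Gamma$ changes by $O(v^{-1/2})$ over a block of size $v$. Summing over the blocks of $(0,t]$ gives $\Gamma_t=O(\tau_t^{-1/2})$. $\blacksquare$

### C.3 The covariate martingale

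Let Assumptions 1 and 2 hold. The process $\int\eta\lambda\,dt$ is the compensator of $\sum\Delta B\,\Delta N$. By Jensen's inequality and BDG, for $p\ge2$,
$$E(\lambda|\eta|^p)\le E\sum_{0<t\le1}|\Delta B_t|^p<\infty .$$
Hence $B^\perp_1$ has moments of all orders. Define $K_t=\int_0^t\tau^{-1}dB^\perp$, with $K_t=0$ for $t<0$.

**Lemma C.3.** *We have $K_t=O(\tau_t^{-1/2})$ and $\int_0^TE(K_t^2H_t)\,dt=\sigma^2\log T+o(\log T)$.*

*Proof.* BDG and stationarity give the first claim. They also give $K_t-K_{t-l}=O(\sqrt l/\tau_t)$ for $l\ge1$. Moreover $EK_t^2=\sigma^2(1/\tau_t-1/\tau_0)$.

Let $\gamma(l)=\|E(H_l-1\mid\mathcal F_0)\|_2$. This function is nonincreasing and integrable, so it tends to zero. Replacing $K_t$ by $K_{t-l}$ and conditioning on $\mathcal F_{t-l}$ gives
$$|E\{K_t^2(H_t-1)\}|\le C\gamma(l)/\tau_t+C\sqrt l\,\tau_t^{-3/2}.$$
Integrate over $t$ and divide by $\log T$. Then let $T\to\infty$, followed by $l\to\infty$. $\blacksquare$

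## D Proof of Theorem 4

### D.1 The lower bound

**Lemma D.1.** *If $Y$ is a bounded pivot, then $E(Y\mid\mathcal F_t)=E(Y\mid\mathcal F_0)+\int_0^tG\,dM$ for a bounded predictable $G$.*

*Proof.* Write the martingale $\bar Y_t=E(Y\mid\mathcal F_t)$ as $\bar Y_0+\int_0^tG\,dM+L_t$, with $L_0=0$ and $\langle L,M\rangle=0$. The process $\int G\lambda\,dt$ is the compensator of $\sum\Delta\bar Y\,\Delta N$, so we may take $|G|\le2\sup|Y|$. Then $L$ has bounded jumps.

Let $L^n$ be $L$ stopped when $|L|$ first reaches $n$, which is a bounded martingale. For small $c>0$, $dQ=(1+cL^n_T)\,dP$ defines a probability measure. Since $M(1+cL^n)$ is a $P$-martingale, $Q\in\mathcal P(\theta_0)$. As $Y$ is a pivot,
$$0=E(YL_T^n)=E(L_T^n)^2 .$$
So $L=0$. $\blacksquare$

Affine functions of pivots are pivots. It is therefore enough to bound $\|S^\circ_T-Y\|_2$ from below, uniformly over pivots $Y$. Projecting $Y$ onto $[-T,T]$ gives another pivot and increases this norm by at most $o(1)$, because $S_T^\circ=O(\sqrt T)$. So assume $|Y|\le T$, and put $D=S_T^\circ-Y$.

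Fix $\delta\in(0,1)$ and define $t^*$ by $\tau_{t^*}=T^\delta$. Put $K^*_t=K_{t\wedge t^*}$ and $K^*=K^*_T=O(T^{-\delta/2})$. Lemma D.1, applied to the pivot $Y^2$, gives $E(Y^2K^*)=0$. Equivalently,
$$E\{(S_T^\circ)^2K^*\}=2E(S_T^\circ DK^*)-E(D^2K^*). \tag{D.1}$$
We evaluate the three terms in turn.

The difference $(S^\circ_T)^2-\int_0^TH\,dt$ is a square integrable stochastic integral with respect to $M$, so it is orthogonal to $K^*$. By (5.1), the left side of (D.1) equals
$$E\{K^*(B_T+A_0-A_T)\}=\sigma^2\int_0^{t^*}\frac{dt}{\tau_t}+o(1)=(1-\delta)\sigma^2\log T+o(1).$$

By Lemma D.1, $E(D\mid\mathcal F_t)=-\bar Y_0+\int_0^t(g^\circ-G)\,dM$. In particular $E\int_0^T(g^\circ-G)^2\lambda\,dt\le\|D\|_2^2$. The product rule and the same orthogonality give
$$E(S_T^\circ DK^*)=E\int_0^TK_t^*\,g^\circ(g^\circ-G)\lambda\,dt\le\Big(\int_0^TE\{(K_t^*)^2H_t\}\,dt\Big)^{1/2}\|D\|_2 .$$
The last integral is at most $\sigma^2\log T+o(\log T)$, by Lemma C.3 and because $(t^*,T]$ contributes a bounded amount.

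Since $\|D\|_4\le CT$ and $K^*=O(T^{-\delta/2})$ in every $L^p$,
$$|E(D^2K^*)|\le T^{-\delta/4}\|D\|_2^2+\|D\|_4^2\,\big\|K^*\mathbb I(|K^*|>T^{-\delta/4})\big\|_2=T^{-\delta/4}\|D\|_2^2+o(1).$$

With $x_T=\|D\|_2/\sqrt{\log T}$, equation (D.1) now yields
$$(1-\delta)\sigma^2\le(2\sigma+o(1))\,x_T+o(1)\,x_T^2+o(1).$$
Thus $\liminf x_T\ge(1-\delta)\sigma/2$. Letting $\delta\to0$ proves part (i).

### D.2 Attainment of the bound

Take the weights of part (ii), and put $k^\circ=\lambda\{g^\circ\zeta^\circ+(g^\circ)^3/6\}$. All moments are finite, so truncation is negligible in the following sense. For every $n$, the processes $\tau^n(g-g^\circ)$ and $\tau^n(\zeta-\zeta^\circ)$ are tame, and $g^2\lambda-H$ and $k-k^\circ$ are $O(\tau^{-n})$. Together with (5.1), this gives (C.1) and $S_T=S_T^\circ+O(1)$.

By (5.1), $(H-1)\,dt=dB-dA$. Integration by parts gives $\int_0^t\tau^{-1}dA=O(1/\tau_t)$. Also $\zeta^\circ dM-\frac12dB=2\kappa\,dS^\circ-\frac12dB^\perp$. Hence
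$$X_t=-\tfrac12K_t+2\kappa\int_0^t\tau^{-1}dS+O(1/\tau_t). \tag{D.2}$$

The definition of $\kappa$ gives $Ek^\circ=-\kappa+2\kappa=\kappa$. By the mean ergodic theorem, $\|\int_0^x(k^\circ-\kappa)\,du\|_p=o(x)$ for each $p$. Apply this in the identity
$$\int_0^t\frac{k^\circ_u-\kappa}{\tau_u^2}\,du=\frac1{\tau_0^2}\int_0^t(k_u^\circ-\kappa)\,du+\int_0^t\frac2{\tau_x^3}\int_x^t(k_u^\circ-\kappa)\,du\,dx .$$
It follows that
$$J_t=\kappa(1/\tau_t-1/\tau_0)+\tilde J_t,\qquad\|\tilde J_t\|_p\le\omega_p(\tau_t)/\tau_t,$$
where $\omega_p$ does not depend on $T$, is bounded, and decreases to zero.

The terms in $\int\tau^{-1}dS$ now cancel in $\Gamma$. By (D.2), $\Gamma_t=-\frac12K_t+e_t$, with
$$e_t=2\kappa S_t/\tau_0-2\int_0^t\tilde J\,dS+O(1/\tau_t).$$
Lemma C.1, summed over blocks, gives for a fixed large $p$
$$\|e_t\|_4\le C\{T^{-1/2}+\omega_p(\tau_t)\tau_t^{-1/2}+\tau_t^{-1}\}.$$
Hence $\int_0^T\|e_t\|_4^2\,dt=o(\log T)$. Since $g^2\lambda\le H$, Lemmas C.2 and C.3 give
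$$\|\sqrt{\tau_0}Z_0-S_T^\circ\|_2\le\frac12\Big(\int_0^TE(K_t^2H_t)\,dt\Big)^{1/2}+o(\sqrt{\log T})=\Big(\frac\sigma2+o(1)\Big)\sqrt{\log T}.$$
By Theorem 1, $Z_0$ is a pivot, so part (i) gives the matching lower bound. This proves part (ii).

### D.3 Data-driven weights

Let $j_t=q'\hat I_tq$. By (5.1), $j_t-1=O((1+t)^{-1/2})$, so $P(j_t<1/2)$ decays faster than any power of $t$. Also $j_t\ge|q|^2/(1+t)$. Hence $j_t^{-1/2}-1=O((1+t)^{-1/2})$.

It follows that $g_t^2\lambda(t)-H_t=O((1+t)^{-1/2}+\tau_t^{-2})$, which gives (C.1). It also follows that $E(S_T-S_T^\circ)^2\le C\log T$. By Lemma C.2,
$$E(\sqrt{\tau_0}Z_0-S_T)^2\le C+C\int_0^T\frac{dt}{\tau_t}\le C\log T .$$
This proves part (iii). $\blacksquare$

## E Proof of Theorem 5

*Coverage.* Under $Q\in\mathcal P(\theta)$, the process $\exp\{\ell_t(\vartheta)-\ell_t(\theta)\}$ is a nonnegative local martingale for each $\vartheta$. Markov's inequality gives $Q(\theta\notin\Theta_T)\le1/T$. The weights are predictable, so by Theorem 1 the bound on $|Z_0(\theta)|$ fails with probability $\alpha-1/T$. The two probabilities sum to at most $\alpha$.

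*Localization.* Under Assumptions 1 and 3, the uniform ergodic theorem applies to $\ell_T/T$ and to its Hessian. The limit of $\ell_T/T$ has its unique maximum at $\theta_0$, where the limiting Hessian is $-I$. As in Ogata (1978), it follows that
$$\hat\theta_T-\theta_0=(TI)^{-1}\mathcal S_T+o_p(T^{-1/2}).$$
It also follows that, with probability tending to one,
$$C^{-1}T|\theta-\hat\theta_T|^2\le\ell_T(\hat\theta_T)-\ell_T(\theta)\le CT|\theta-\hat\theta_T|^2\qquad\text{on }\Theta .$$
The ratio $\int e^{\ell_T}d\pi/e^{\ell_T(\hat\theta_T)}$ then lies between a multiple of $T^{-d/2}$ and one. So $\Theta_T$ lies between two balls centred at $\hat\theta_T$, with radii proportional to $(\log T/T)^{1/2}$.

Put $s_c=(c'I^{-1}c)^{1/2}$, $q=I^{-1}c/s_c$ and $g^\circ=q'\xi$. It suffices to show that, uniformly on $\Theta_T$,
$$Z_0(\theta)=\sqrt T\,c'(\hat\theta_T-\theta)/s_c+o_p(1). \tag{E.1}$$

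*The pivot at $\theta_0$.* Write $\tilde O(x)$ for terms that are $O_p(T^\delta x)$ for every $\delta>0$, uniformly in $t$ and in $\theta\in\Theta_T$. By the moment assumptions and a union bound over unit intervals, the envelope in Assumption 3(b) is $\tilde O(1)$ on $[0,T]$. In the same way, using (5.1) for the entries of $h$, we have $\int_0^t(h-I)\,du=\tilde O(T^{1/2})$.

Therefore $\tilde\theta-\theta_0$ and $\tilde q-q$ are $\tilde O(T^{-1/4})$, and $g=\tilde O(1)$. Define $T_1$ by $\tau_{T_1}=T^{7/8}$. On $(\sqrt T,T_1]$ we have $g-g^\circ=\tilde O(T^{-1/4})$. Lemma A.1 now gives
$$Z_0(\theta_0)=T^{-1/2}q'\mathcal S_T+o_p(1)=\sqrt T\,c'(\hat\theta_T-\theta_0)/s_c+o_p(1).$$

*Dependence on $\theta$.* Write $Z=Z(\theta_0)$ and $\Delta=Z(\theta)-Z$. The weights do not depend on $\theta$, so the jumps cancel and $\Delta$ is continuous, with $\Delta_T=0$. Solving the linear equation for $\Delta$ gives
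$$\Delta_s=-\int_s^T\exp\Big(-\int_s^t\gamma_u\,du\Big)\{\lambda(t;\theta)-\lambda(t)\}\,\psi_t(Z_t)\,dt, \tag{E.2}$$
where $\gamma_u=\lambda(u;\theta)\int_0^1\partial_z\psi_u(Z_u+x\Delta_u)\,dx$. We have $\gamma_u\ge0$, because $\partial_z\psi(z)=\int_0^\varepsilon xe^{zx-x^2/2}dx\ge0$.

We use three bounds: $|\psi(z)|\le|\varepsilon|e^{|z|}$; $\lambda(t;\theta)-\lambda(t)=\tilde O(T^{-1/2})$; and $Ee^{2|Z_t|}\le C$, which holds by Theorem 1. They show that $\Delta=\tilde O(1)$, and that $(T_1,T]$ contributes $\tilde O(T^{-1/16})$ to $\Delta_0$.

On $[0,T_1]$ we have $\varepsilon=\tilde O(T^{-7/16})$. Consequently
$$\psi(Z)=\varepsilon+\tilde O(1)\,\tau^{-1}e^{2|Z|},\qquad\gamma=\tfrac12\varepsilon^2\lambda(\cdot\,;\theta)+\tilde O(1)\,\tau^{-3/2}e^{2|Z|}.$$
Integration by parts, with the bound on $\int_0^t(h-I)\,du$, then gives
$$\int_0^t\gamma_u\,du=\tfrac12\log(\tau_0/\tau_t)+\tilde O(T^{-1/4}),\qquad t\le T_1 .$$
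Insert these relations in (E.2), together with $\lambda(t;\theta)-\lambda(t)=\lambda\xi'(\theta-\theta_0)+\tilde O(1/T)$. The result is
$$\Delta_0=-\tau_0^{-1/2}\int_0^{T_1}q'h\,dt\,(\theta-\theta_0)+\tilde O(T^{-1/16})=-\sqrt T\,c'(\theta-\theta_0)/s_c+o_p(1).$$
This proves (E.1). $\blacksquare$

## F Proof of Proposition 1

Use the cluster representation of Hawkes and Oakes (1974), which gives a stationary ergodic version. Clusters are subcritical and marks are bounded, so the cluster size has moments of all orders. The $n$th cumulant of $N(0,1]$ is at most $\mu$ times the $n$th moment of the cluster size, so $N(0,1]$ has moments of all orders too. The envelope in Assumption 3(b) is at most $C+C\sum_{t_i<t}e^{-(t-t_i)/C}$. All the moment conditions follow.

Between events, $\lambda$ has the form $\mu+c_1e^{-\beta t}$ with $c_1>0$. This identifies $\mu$ and $\beta$, and then $a$. Between events, the three components of $\partial_\theta\lambda$ span the functions $1$, $e^{-\beta t}$ and $te^{-\beta t}$. Hence $I>0$.

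Let $h^+(t)$ be $h(t)$ computed only from the clusters that start after time $0$. It is independent of $\mathcal F_0$, so
$$\|E(h(t)\mid\mathcal F_0)-I\|_p\le2\|h(t)-h^+(t)\|_p .$$
The remaining clusters have mean intensity proportional to $e^{-\beta(1-a)t}$ for $t>0$. Their contribution to $(\lambda,\partial_\theta\lambda)$ therefore decays exponentially in $L^1$, and by interpolation in every $L^p$. On $\{\lambda\ge\mu\}$, $h$ is a function of $(\lambda,\partial_\theta\lambda)$ with polynomially bounded gradient. Assumption 2 follows.

In the direction of $\mu$ or of $a$, we have $H_t=f(\lambda(t))$, with $f(l)$ proportional to $1/l$ or to $(l-\mu)^2/l$. Both functions are Lipschitz and strictly monotone on $[\mu,\infty)$. The process $\lambda(t+)$ is Markov, so $A_t=F(\lambda(t+))$, where
$$F(l)=\int_0^\infty\{E_lf(\lambda(u))-1\}\,du .$$
Raising the initial value by $x>0$ adds an independent, strictly positive intensity with mean $xe^{-\beta(1-a)u}$. So $F$ is Lipschitz and strictly monotone.

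The jump of $B^\perp$ at $t_i$ is $F(\lambda(t_i)+a\beta x_i)-F(\lambda(t_i))-\eta_{t_i}$. Given $\mathcal F_{t_i-}$, it is nondegenerate when the marks are not constant. Hence $\sigma>0$. $\blacksquare$
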